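# LARGE STIMULI IN THE FITZHUGH MODEL WITH CROSS-DIFFUSION: A SHARP THRESHOLD FOR SLOW RECOVERY AND GENERIC SOLITON RESOLUTION NEAR IT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the initial value problem for the cross-diffusion FitzHugh model $\varepsilon P_t=P-P^3-Q+DQ_{xx}$, $Q_t=k_1P-Q-k_2$, with data of arbitrary size. We assume that $0<\varepsilon<1$, $k_1>1$, $D>0$ and that the rest state is stable. If $\varepsilon/k_1$ is below an absolute constant, all solutions with bounded data return to rest if and only if $|k_2|\ge\kappa_*=2(3k_1+1-4\varepsilon)\sqrt{(1-\varepsilon)/27}$.

For $|k_2|<\kappa_*$, a Baire-generic localized stimulus converges, locally in the two frames of speed $\sqrt{Dk_1/\varepsilon}$, to traveling trains of discontinuous spikes, possibly empty. If moreover $\varepsilon/k_1$ is small and $|k_2|$ is close to $\kappa_*$, the solution approaches the sum of the two trains on the whole line. For all $|k_2|<\kappa_*$, sufficiently short trains pass through each other and recover their exact shape, with no phase shift.

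AMS classification scheme numbers: 35B40, 35C07, 35L71, 92C20

## 1. Introduction

A nerve fibre answers a strong stimulus with action potentials that travel without fading. FitzHugh (1961) described the membrane by a potential and a recovery variable, and Nagumo et al. (1962) added diffusion of the potential. For slow recovery, the resulting equations have a traveling pulse (Hastings 1976), which is stable (Jones 1984).

Berezovskaya, Camacho, Wirkus and Karev (2005), cited below as BCWK, replaced diffusion by a cross-diffusion coupling. They wanted to know when normal conduction is possible and how it fails. They classified the smooth traveling waves near a degenerate parameter point and found fast and slow families, separated by the velocity $c_*=\sqrt{Dk_1/\varepsilon}$. Their wave system degenerates at $c_*$, and they left this case aside. They did not study which waves a stimulus produces.

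Simulations of related cross-diffusion media show "quasi-solitons", pulses that penetrate each other instead of annihilating (Tsyganov et al. 2003; Tsyganov and Biktashev 2014). The latter paper leaves their theory open. Analytical work includes exact waves for piecewise linear kinetics (Méndez et al. 2007) and, for reaction-diffusion systems, the repulsion of slow pulses at a distance (Ei et al. 2002).

The closest rigorous results that we know concern hyperbolic equations. Bouin et al. (2014) found discontinuous fronts moving at the characteristic speed in a hyperbolic Fisher-KPP model. Gallay and Joly (2009) and Côte et al. (2021) described large solutions of damped wave equations by means of a decreasing energy. In the present model the damping changes sign, and a spike is sustained by the energy it produces.

We treat large solutions of the BCWK model when the membrane has a single, stable rest state. For small $\varepsilon/k_1$ we find the exact boundary of conduction. On the conducting side, for any $\varepsilon<1<k_1$, generic localized stimuli emit signals that converge to waves of the omitted velocity $c_*$, and short waves collide elastically. For small $\varepsilon/k_1$ and near the boundary, we prove soliton resolution for generic localized data of any size. We know of no earlier theorem of this kind for an excitable medium with cross-diffusion.

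Section 2 normalizes the model. Section 3 describes the waves of velocity $c_*$ and states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. The membrane model and its normal form

The model, system (5) of BCWK, is

$$\varepsilon P_t=-P^3+P-Q+DQ_{xx},\qquad Q_t=k_1P-Q-k_2,\qquad x\in\mathbb R. \tag{1}$$

Put

$$\kappa_H=(3k_1-2-\varepsilon)\sqrt{\frac{1-\varepsilon}{27}},\qquad \kappa_*=2(3k_1+1-4\varepsilon)\sqrt{\frac{1-\varepsilon}{27}} .$$

Throughout the paper we assume

$$0<\varepsilon<1,\qquad k_1>1,\qquad D>0,\qquad |k_2|>\kappa_H. \tag{2}$$

There is one rest state $(P_0,Q_0)$, given by $P_0^3+(k_1-1)P_0=k_2$. The surface $|k_2|=\kappa_H$ is the Hopf boundary $H^\pm$ of BCWK, and (2) places us on its stable side.

By symmetry we may take $P_0<0$. Let $\beta=-3P_0/2$ and

$$P=P_0+\beta p,\qquad Q=Q_0+\varepsilon k_1u/\beta .$$

Take $\beta^2t/\varepsilon$ and $\beta^2x/\sqrt{D\varepsilon k_1}$ as the new time and space. Then $c_*$ becomes $1$, and (1) becomes

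$$u_{tt}-u_{xx}=N:=g(p)-mu,\qquad p=u_t+\gamma u,\qquad g(p)=p\,[\nu-(p-1)^2], \tag{3}$$

$$\gamma=\frac{\varepsilon}{\beta^2},\qquad m=\frac{\varepsilon(k_1-\varepsilon)}{\beta^4},\qquad \nu=\frac{1-\varepsilon}{\beta^2}-\frac13\in\Big(-\frac13,1\Big).$$

This is a rescaling of the Liénard form (15) of BCWK. The number $\nu$ decreases as $|k_2|$ grows, and $\nu=0$ exactly when $|k_2|=\kappa_*$. Since $\max g'=\nu+1/3$,

$$m-\gamma g'(p)\ge m_0:=\varepsilon(k_1-1)/\beta^4>0\quad\text{for all }p. \tag{4}$$

## 3. Long-time behavior of the cross-diffusion model

### 3.1. *Solutions*

Put $\xi=t-x$, $\eta=t+x$, $r=(u_t-u_x)/2$ and $s=(u_t+u_x)/2$. Then $p=r+s+\gamma u$ and

$$u_\xi=r,\qquad u_\eta=s,\qquad 4r_\eta=N,\qquad 4s_\xi=N. \tag{5}$$

A *state* is a triple $z=(u,r,s)$ of bounded Borel functions of $x$, where $u$ is Lipschitz and $u_x=s-r$ a.e. A *solution* is bounded on bounded time intervals, has $u$ given by d'Alembert's formula with source $N$, and satisfies (5) in integrated form on every characteristic. Each state generates a unique solution for $t\ge0$ (Lemma A1). We write

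$$|z|=\max(|u|,|r|,|s|),\qquad \|z\|=\sup_x|z|,\qquad \|z\|_{ul}=\sup_y\|z\|_{L^2(y,y+1)}.$$

A state is *localized* if $z(x)\to0$ as $|x|\to\infty$. Let $\mathcal X$ be the Banach space of continuous localized states, with norm $\|\cdot\|$.

### 3.2. *Waves of the critical velocity*

Let $0<\nu<1$. The cubic $g$ has a local maximum at a point $p_f>1$. Put $U_f=g(p_f)/m$. For $0\le U\le U_f$ the equation $g(p)=mU$ has roots

$$p_0(U)\le0<p_1(U)\le p_2(U).$$

By (4), $p_1(U)-\gamma U$ is strictly increasing. It is therefore at least $b:=1-\sqrt\nu$.

A *wave* is a Lipschitz function $U(\xi)$ that vanishes near $-\infty$ and satisfies

$$g(\Pi)=mU\ \text{ a.e.},\qquad \Pi:=U'+\gamma U .$$

We choose $U'$ on the exceptional null set so that this holds everywhere. Then $U(t-x)$ and $U(t+x)$ solve (3). We have $0\le U\le U_f$, since $U'$ would be positive where $U<0$ and negative where $U>U_f$. Waves on a half-line $(-\infty,L]$ are defined in the same way.

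A wave is a *spike train* if $g'(\Pi)\le0$ a.e. Its *spike set* is $A=\{\Pi>0\}$, and

$$U'=p_2(U)-\gamma U\ \text{ on }A,\qquad U'=p_0(U)-\gamma U\ \text{ off }A. \tag{6}$$

The set $A$ is only required to be measurable, and it may be empty. Any interval of length

$$\ell<\ell_{\max}:=\int_0^{U_f}\frac{dU}{p_2(U)-\gamma U}$$

is the spike set of a *single spike*. Its potential jumps up, stays high for a time $\ell$, jumps below rest and recovers exponentially.

These profiles are elementary, and we do not claim them as new: compare Bouin et al. (2014) and the literature on active lines (Scott 1970). Our subject is their role in the dynamics.

### 3.3. *The threshold of conduction*

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Assume (2) and $\varepsilon\le c_0k_1$. Then $\|z(t)\|_{ul}\to0$ for every solution if and only if $|k_2|\ge\kappa_*$. If $|k_2|>\kappa_*$, then $\|z(t)\|\to0$ exponentially for every solution.*

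The data here need not be small, localized or continuous.

### 3.4. *The fate of a localized stimulus*

A solution has the *right limit wave* $U$ if, as $\eta\to\infty$,

$$u(\xi,\eta)\to U(\xi),\quad s(\xi,\eta)\to0\ \text{ for all }\xi,\qquad r(\xi,\eta)\to U'(\xi)\ \text{ for a.e. }\xi .$$

Thus $U$ is the signal recorded far to the right, as a function of retarded time. If these limits hold for $\xi\le L$, we speak of a right limit wave on $(-\infty,L]$. Left limit waves are defined by the reflection $x\to-x$.

**Theorem 2.** *Assume (2) and $|k_2|<\kappa_*$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that every solution starting in $\mathcal G$ has right and left limit waves, both of them spike trains. The right limit wave is nonzero on the intersection of $\mathcal G$ with some nonempty open set.*

A solution *resolves into* the waves $U^+,U^-$ if the remainder

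$$v=u-U^+(t-x)-U^-(t+x) \tag{7}$$

satisfies $(v,v_\xi,v_\eta)\to0$ as $t\to\infty$, in the norm $\|\cdot\|_{ul}$ and also uniformly outside two strips $|x\pm t|\le L$.

**Theorem 3.** *Assume (2) and $\varepsilon\le c_0k_1$. There is $\kappa_1=\kappa_1(\varepsilon,k_1)<\kappa_*$ such that the following holds for $\kappa_1<|k_2|<\kappa_*$.*

(i) *Every solution with localized data satisfies*

$$|z(x,t)|\le C\exp\big(-c\min\{t,\ \big||x|-t\big|\}\big)$$

*for some $c>0$ and some $C$ depending on the solution.*

(ii) *Every such solution that has right and left limit waves resolves into them. In particular, every solution starting in $\mathcal G$ resolves into two spike trains with bounded spike sets.*

### 3.5. *Collisions*

**Theorem 4.** *Assume (2) and $|k_2|<\kappa_*$. There is $c_1>0$, which for fixed $\varepsilon,k_1$ stays bounded below as $|k_2|\uparrow\kappa_*$, with the following property. Let $U^\pm$ be nonzero spike trains with bounded spike sets $A_\pm$. Suppose that, for some $\Lambda\in(0,1]$,*

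$$g'(\Pi^\pm)\le-\Lambda\ \text{ on }A_\pm,\qquad |A_+|+|A_-|\le c_1\Lambda .$$

*Let the initial state differ from that of $U^+(t-x)+U^-(t+x)$ by a localized state of norm at most $(c_1\Lambda)^2$. Then the solution resolves into the same $U^+$ and $U^-$.*

The trains may contain any number of spikes and may start arbitrarily far apart, heading toward each other. Every spike emerges with its original duration and on its original characteristics.

*Remark.* For fixed parameters the two inequalities hold whenever $|A_+|+|A_-|$ is small. Near the threshold they cover almost all single spikes. Indeed, $\ell_{\max}$ is then comparable to $\nu$, and a spike of duration $\ell$ allows $\Lambda=c\sqrt{\ell_{\max}-\ell}$. So any two single spikes of duration at most $(1-C\nu)\ell_{\max}$ collide elastically.

## 4. Discussion and conclusion

### 4.1. *Comparison with the traveling wave portrait*

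BCWK regarded the parabola on which the wave velocity equals $c_*$ as the boundary of normal propagation. In the initial value problem it has a different role. The coefficient $D$ is removed by scaling $x$, so it cannot decide whether the fibre conducts. It fixes the velocity, and the limit waves of Theorem 2 lie exactly on this parabola.

For small $\varepsilon/k_1$, conduction is decided by the surface $|k_2|=\kappa_*$, which is absent from the bifurcation diagram of the membrane. On it $|P_0|$ is twice its value on the Hopf surface.

### 4.2. *Conclusion*

For slow recovery, the fibre erases every stimulus beyond the threshold. Just inside it, the fibre turns a generic localized stimulus into two outgoing binary signals, the sets $A_\pm$, and leaves nothing else.

Several questions remain open. We have not computed $c_0$ or $\kappa_1$. Far from the threshold, Theorem 2 does not exclude lasting activity between the two outgoing signals. We do not claim Theorem 2 for all data: our proof can fail when the switching points of the signal accumulate at a point where $U=U_f$. We also do not treat added self-diffusion.

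## 5. Mathematical Appendix. Proof of Theorems

### 5.1. *Plan of the proof*

Section 5.2 gives a priori bounds. Section 5.3 contains the main estimate: near and beyond the threshold, every solution eventually has small local energy. Sections 5.4 and 5.5 prove convergence in a moving frame by advancing in $\xi$. The only obstacle is the level $U_f$, and a small "sawtooth" perturbation removes it. Section 5.6 treats the region between the trains, and the collisions.

Bounding Riemann invariants by a maximum principle is classical. So is the logarithmic cutoff of Section 5.3, which comes from Liouville theorems in the plane. The ordering argument of Section 5.5 is in the spirit of Oleinik's one-sided estimate.

We fix $\varepsilon$ and $k_1$. Unless stated otherwise, constants are uniform for $\nu$ in compact subsets of $(-1/3,1)$ and do not depend on the solution.

### 5.2. *A priori bounds*

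**Lemma A1.** *Every state generates a unique global solution, and $1+\|z(t)\|\le Ce^{Ct}(1+\|z(0)\|)$. If $|z|\le M_0$ at $t=0$ and in the region $\xi\le\xi_0$, then $|z|\le Ce^{C(L-\xi_0)}(1+M_0)$ in the region $\xi\le L$, for every $L\ge\xi_0$.*

*Proof.* Local existence and uniqueness follow by contraction. Put $\tilde r=r+\gamma u/2$ and $\tilde s=s+\gamma u/2$. Then $p=\tilde r+\tilde s$ and

$$4\tilde r_\eta=g(p)+2\gamma\tilde s-(m+\gamma^2)u,\qquad 4\tilde s_\xi=g(p)+2\gamma\tilde r-(m+\gamma^2)u. \tag{A1}$$

Let $M(t)-1$ be the supremum of $|\tilde r|,|\tilde s|,|u|$ up to time $t$, and let $M=M(t+h)$. Wherever $\tilde r\ge M-2$ we have $p\ge-1$, so $g(p)\le C$ and $\tilde r_\eta\le CM$. The same reasoning applies to $-\tilde r$ and $\pm\tilde s$, and $|u_t|\le CM$. Hence

$$M\le\max\{M(t),M-1\}+ChM .$$

For small $h$ this gives $M(t+h)\le M(t)+ChM(t+h)$, and the first claim follows.

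For the second claim fix $\eta_1$. Let $M(\xi)-1$ be the larger of $(1+\gamma)M_0$ and the supremum of $|\tilde s|,|u|$ over $\{\xi'\le\xi,\ \eta\le\eta_1,\ t\ge0\}$. It is finite. In this region $|\tilde r|\le M+CM^{1/3}$, because beyond that level the cubic term in (A1) makes $|\tilde r|$ decrease. Wherever $\tilde s\ge M-2$ we then have $p\ge-CM^{1/3}$, so $\tilde s_\xi\le CM$. The same holds for $-\tilde s$, and $|u_\xi|\le CM$. The preceding argument, with $\xi$ in place of $t$, gives a bound independent of $\eta_1$. ∎

We also use standard consequences of Gronwall's inequality, with constants depending on a bound for the solutions. On a finite time interval, bounded solutions depend on their data in a Lipschitz way, in $L^\infty$ and in $L^1$ over domains of dependence. In particular localized states stay localized. A small change of a solution at time $T$ can be solved backward to a small change at time $0$.

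Where the solution is bounded, $u$ and $s$ are Lipschitz in $\xi$. Hence, for $\xi'<\xi''$,

$$|y_\eta|\le C(|y|+\xi''-\xi'),\qquad y=r(\xi',\eta)-r(\xi'',\eta). \tag{A2}$$

By (A2) and its mirror image, the class of *regulated* states, those with one-sided limits at every point, is preserved in both directions of time.

Put $a=1-\nu$ and $n(p)=2p^2-p^3$. Equation (3) reads $\mathcal Lu=n(p)$, where $\mathcal L=\partial_t^2+a\partial_t-\partial_x^2+m+a\gamma$.

**Lemma A2.** *There is $\lambda>0$ such that the following holds. Let $\mathcal Lv=F$ and*

$$B(t)=e^{-\lambda t}\|(v,v_\xi,v_\eta)(0)\|+\int_0^te^{-\lambda\tau}\sup_y\int_y^{y+1}|F(x,t-\tau)|\,dx\,d\tau .$$

*Then*

$$|v(x,t)|\le CB(t),\qquad |v_\xi(x,t)|\le CB(t)+\int_0^te^{-\lambda\tau}|F(x-\tau,t-\tau)|\,d\tau .$$

*The second bound holds for $v_\eta$ with $x+\tau$ in place of $x-\tau$.*

*Proof.* Let $d=a^2/4-m-a\gamma<a^2/4$. The fundamental solution of $\mathcal L$ equals $\frac12e^{-at/2}I_0\big(\sqrt{d(t^2-x^2)}\big)$ for $|x|<t$ and vanishes elsewhere. Inside the cone, this function and its time derivative are $O(e^{-2\lambda t})$ for some $\lambda\in(0,a/4)$. This gives the bound for $v$. Next, $w=v_\xi+av/4$ satisfies

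$$2(\partial_t+\partial_x)w=-aw+d\,v+F .$$

Integrate along the characteristic and use $B(t-\tau)\le e^{\lambda\tau}B(t)$. ∎

Since $n$ vanishes to second order at $0$, the usual bootstrap gives exponential decay for small data. A state on an interval extends to the line with the same norm, by taking $u$ constant and $r=s=0$ on each side. Hence:

**Corollary A1.** *There is $\delta_0>0$ such that, if $|z|\le\delta_0$ on the base of a characteristic triangle of height $\tau$, then $|z|\le Ce^{-\lambda\tau}$ at its apex.*

### 5.3. *Decay of the local energy. Proof of Theorem 1*

Let $e=\frac12\big(p^2+u_x^2+(m+\gamma^2)u^2\big)$. By (A1), in the sense of distributions,

$$e_t-(pu_x)_x=pg(p)+2\gamma p^2-2\gamma e. \tag{A3}$$

**Lemma A3.** *There is an absolute constant $c_0>0$ such that the following holds if $\varepsilon\le c_0k_1$. For every $\theta>0$ there is $\nu_\theta>0$ such that, if $\nu\le\nu_\theta$, every solution satisfies $\int_Se\le\theta$ for all unit squares $S$ in some half-plane $t\ge T$.*

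*Proof.* In this proof, integrals and $L^2$ norms $\|\cdot\|_2$ are taken in $(x,t)$. The sign $\lesssim$ hides only absolute constants, while $O(\cdot)$ and $C$ may depend on the parameters. Put

$$\mu=\gamma/\sqrt m=\sqrt{\varepsilon/(k_1-\varepsilon)} .$$

This number is small when $c_0$ is small.

*Step 1. An absorbing bound.* Multiply (A3) by $e^{-\gamma|x-y|}$ and integrate in $x$. Use $|pu_x|\le e$ and $pg(p)+2\gamma p^2\le C-p^4/2$. After a time depending on the solution we get, for all unit squares,

$$|u|\le C,\qquad \int_S(e+p^4)\le C. \tag{A4}$$

From now on we work at such times.

*Step 2. Dissipation controls energy.* Write $\nu_+=\max(\nu,0)$ and

$$g_0(p)=g(p)-\nu_+p,\qquad \Delta=-pg_0(p)\ge p^2(p-1)^2,\qquad q=|p|\,\mathbf 1_{|p|>2}.$$

With $p_\pm$ the positive and negative parts of $p$,

$$p_-^2\le\Delta,\qquad p^2\le4\Delta+2p_+,\qquad q^4\le4\Delta,\qquad |g_0|\lesssim\Delta^{1/2}+q^3. \tag{A5}$$

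Let $S^*$ be the square of side $3$ concentric with $S$, and let $Y_S^2=\int_{S^*}(\Delta+u^2)$. By (A4), $Y_S\le C$. Take a smooth cutoff $\phi$ equal to $1$ on $S$ and supported in $S^*$. Then

$$\int\phi p=\int(\gamma\phi-\phi_t)u=O(Y_S).$$

Since $p_+=p+p_-$, (A5) gives $\int\phi p^2=O(Y_S)$. Testing (3) with $\phi u$ gives

$$\int\phi(u_x^2+mu^2)=\int\phi\,(u_t^2+ug(p))-\frac12\int u^2\,\Box\phi=O(Y_S),$$

where $\Box=\partial_t^2-\partial_x^2$. Thus

$$\int_Se\le CY_S. \tag{A6}$$

*Step 3. Localization.* Let $\psi\ge0$ be smooth, with compact support at late times. Summing over a lattice of unit squares, put

$$\mathcal E^2=\sum_S\sup_S\big(|\nabla\psi|^2+|\nabla^2\psi|^2+\nu_+^2\psi^2\big).$$

By (A4), the function $v=\psi u$ satisfies

$$(\Box+m)v=\psi g_0+F,\qquad v_t+\gamma v=\psi p+\psi_tu,\qquad \|F\|_2+\|\psi_tu\|_2=O(\mathcal E). \tag{A7}$$

Fix a smooth even function $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Let $v_0$ be obtained from $v$ by the multiplier $\chi(\omega/\sqrt m)$ in the time frequency $\omega$. Put $v_1=v-v_0$ and

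$$X^2=\int\psi^2\Delta+\gamma m\|v_0\|_2^2 .$$

We shall prove $X+\|v\|_2=O(\mathcal E)$.

With convolution in time, we have

$$v_1=K*(\psi p+\psi_tu),\qquad |K(\tau)|\lesssim(1+\sqrt m|\tau|)^{-4}. \tag{A8}$$

Indeed, $K(\tau)=K_1(\sqrt m\tau)$ with $\hat K_1=(1-\chi(\omega))/(i\omega+\mu)$. The function $K_1$ is the difference between $e^{-\mu\tau}\mathbf 1_{\tau>0}$ and its convolution with a fixed Schwartz function, so it is bounded. The fourth derivative of $\hat K_1$ is integrable, uniformly in $\mu$.

*Step 4. High frequencies.* Although $\Delta$ does not control $p$ near $p=1$, it controls $p_-$, and this is enough. We have $(y-y')^2\le2\big|y|y|-y'|y'|\big|$ for real $y,y'$, and $\int|v|v_t=0$. Hence

$$\|v-v(\cdot,\cdot-\tau)\|_2^2\le4|\tau|\int|v||v_t|=8|\tau|\int|v|(v_t)_- .$$

Integrate $v-v(\cdot,\cdot-\tau)$ against the kernel of $\chi(\omega/\sqrt m)$, and use $(v_t)_-\le\psi p_-+\gamma|v|+|\psi_tu|$. This gives

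$$\|v_1\|_2^2\lesssim m^{-1/2}\|v\|_2\,\big(X+\gamma\|v\|_2+O(\mathcal E)\big).$$

Insert $\|v\|_2\le X/\sqrt{\gamma m}+\|v_1\|_2$. For small $\mu$ the terms containing $\|v_1\|_2$ can be absorbed on the left, and

$$\gamma^2\|v_1\|_2^2\lesssim\mu\Big(\sqrt{\gamma/m}+\gamma/m+\mu\Big)X^2+O(\mathcal EX+\mathcal E^2).$$

If $\nu\ge-1/6$, then $\gamma/m=\beta^2/(k_1-\varepsilon)\le6$. If $\nu<-1/6$, then $p^2\le6\Delta$, and (A8) gives directly $\gamma\|v_1\|_2\lesssim\mu X+O(\mathcal E)$. In both cases

$$\gamma^2\|v_1\|_2^2\lesssim\mu X^2+O(\mathcal EX+\mathcal E^2),\qquad \|v\|_2=O(X+\mathcal E). \tag{A9}$$

*Step 5. Large values of $p$.* We claim that

$$\gamma\int|v_1|\psi q^3\lesssim\mu X^2+O(\mathcal EX+\mathcal E^2). \tag{A10}$$

Use (A8). For fixed $x$ and any times $t,t'$,

$$|p(t')|\,q(t)^3\le q(t)^4+q(t')^4,\qquad \psi(t)\psi(t')\le2\psi(t)^2+|\psi(t)-\psi(t')|^2 .$$

The second inequality also holds with $t$ and $t'$ exchanged. By (A4),

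$$\int_{\operatorname{supp}\psi}\psi_t(x,t-\tau)^2\,q(x,t)^4=O(\mathcal E^2)$$

uniformly in $\tau$. Therefore $\int_{\operatorname{supp}\psi}|\psi(t)-\psi(t-\tau)|^2q(t)^4=O(\tau^2\mathcal E^2)$. It follows that $K*(\psi p)$ contributes $\lesssim\mu X^2+O(\mathcal E^2)$ to (A10). By the Cauchy-Schwarz inequality and the last display, $K*(\psi_tu)$ contributes $O(\mathcal EX)$.

*Step 6. Energy balance.* Equation (3) gives

$$\tfrac12(u_t^2+u_x^2+mu^2)_t-(u_tu_x)_x=(p-\gamma u)g(p).$$

Testing with $\psi^2$ yields

$$\int\psi^2\Delta+\gamma\int v\psi g_0=O(J),\qquad J=\int\psi(|\nabla\psi|+\nu_+\psi)\,e .$$

On $S^*$ we have $\sup_S\psi^2\le2\psi^2+C\sup_{S^*}|\nabla\psi|^2$. Hence (A6) and (A9) give

$$J\le C\mathcal E\Big(\sum_SY_S^2\sup_S\psi^2\Big)^{1/2}=O(\mathcal EX+\mathcal E^2).$$

The symbol of $\Box+m$ is at least $3m/4$ on the support of $\chi(\omega/\sqrt m)$. By Plancherel's theorem and (A7),

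$$\int v_0\psi g_0\ge\tfrac34m\|v_0\|_2^2-O(\mathcal EX).$$

Together with (A5), these estimates give

$$X^2\lesssim\gamma\|v_1\|_2X+\gamma\int|v_1|\psi q^3+O(\mathcal EX+\mathcal E^2).$$

By (A9), (A10) and Young's inequality, $X^2\lesssim\sqrt\mu\,X^2+O(\mathcal E^2)$. Choose $c_0$ so that the first term on the right can be absorbed. Then

$$\int\psi^2(\Delta+u^2)\le C\mathcal E^2 .$$

*Step 7. The cutoff.* Let $S$ have centre $(x_0,t_0)$, and take

$$\psi=\chi\Big(R^{-1}\log\big(1+(x-x_0)^2+(t-t_0)^2\big)\Big).$$

For large $R$ we have $\psi=1$ on $S^*$ and $\mathcal E^2\le C/R+C\nu_+^2e^{R/2}$. This cutoff is admissible once $t_0$ is large. By (A6), $\int_Se\le C\mathcal E$. Choose first $R$ and then $\nu_\theta$. ∎

**Lemma A4.** *Let $\varepsilon\le c_0k_1$ and $\delta>0$. If $\nu$ is below a positive number depending on $\delta$, then every solution is bounded, and there is $T$ such that for $t\ge T$:*

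- *$\|z(t)\|_{ul}\le\delta$ and $|u|\le\delta$;*
- *on every line $\xi=\text{const}$ we have $r=y+w$, where $w=0$ at $t=T$, $|w|\le\delta$ and $|4y_\eta-g(y)|\le\delta$.*

*The mirror statement holds for $s$.*

*Proof.* Apply Lemma A3. The right side of (A3) is at most $Ce$. Integrate (A3) over characteristic trapezoids and triangles of bounded size, and average over the time of the base. The flux through a side $\xi=\text{const}$ is $e+pu_x\ge2\tilde s^2$. At late times we get

$$\|z\|_{ul}+\sup|u|\le C\sqrt\theta,\qquad \int_t^{t+1}\tilde s^2\,dt'\le C\theta\ \text{ along }\xi=\text{const}.$$

The last bound holds for every $\xi$, because $\tilde s$ is continuous in $\xi$.

For any $R>0$, (A1) gives

$$(\partial_t+\partial_x)|\tilde r|\le-R|\tilde r|+C_R+C|\tilde s|^3,$$

with $C$ independent of $R$. Let $M(t)=1+\|z(t)\|$. By Lemma A1, $\int_t^{t+1}|\tilde s|^3\le C\theta M(t)$. Treating $\tilde s$ in the same way, we obtain

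$$M(t+1)\le C(e^{-R}+\theta)M(t)+C_R .$$

For large $R$ and small $\theta$, $M(t)$ is thus eventually below a constant independent of the solution.

It follows that $f=4r_\eta-g(r)$ satisfies $|f|\le C(|s|+|u|)$. The integral of $|f|$ over any unit interval of $\eta$ is then $O(\sqrt\theta)$. Define $w$ by $4w_\eta=-w+f$, with $w=0$ at $t=T$. Then $w=O(\sqrt\theta)$, and $y=r-w$ satisfies $4y_\eta=g(y+w)+w=g(y)+O(\sqrt\theta)$. ∎

*Proof of Theorem 1.* If $\nu\le0$, Lemma A4 applies for every $\delta$, so $\|z(t)\|_{ul}\to0$. If $\nu<0$, then $yg(y)\le\nu y^2$. Lemma A4 with small $\delta$ then gives $\|z(t)\|\le\delta_0$ at some time, and Corollary A1 gives exponential decay. If $\nu>0$, a single spike is a solution that does not decay. ∎

### 5.4. *Convergence in a moving frame*

In this section and the next, $\nu\in(0,1)$ is fixed and $\varepsilon/k_1$ need not be small.

For localized data, choose $\xi_0$ so that $|z(x,0)|\le\delta_0$ for $x\ge-\xi_0$. By Corollary A1, $|z|\le Ce^{-\lambda t}$ for $\xi\le\xi_0$, so the right limit wave exists and vanishes there. By Lemma A1, the solution is bounded in each region $\xi\le L$. Constants may now depend on this bound. In particular, $u$ and $s$ are Lipschitz in $\xi\le L$, uniformly in $\eta$. Put

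$$A=\{\xi:\ \limsup_{\eta\to\infty}r(\xi,\eta)>b/2\}.$$

Where the right limit wave exists and is a spike train, $A$ is its spike set up to a null set.

Suppose that the right limit wave $U$ exists on $(-\infty,\xi_1]$. Put $U_1=U(\xi_1)$ and

$$H(y)=g(y+\gamma U_1)-mU_1=-(y-y_0)(y-y_1)(y-y_2),\qquad y_0\le0<b\le y_1\le y_2 .$$

For $0<h\le1$, $\xi\in[\xi_1,\xi_1+h]$ and large $\eta$,

$$|u-U_1|+|s|\le Ch,\qquad |4r_\eta-H(r)|\le Ch. \tag{A11}$$

At distance at least $\delta$ from the roots, $|H|\ge\delta^3$. If $Ch\le\delta^3/2$, then $r$ moves there in the direction of $H$, with speed at least $\delta^3/8$.

**Lemma A5.** *Let the data be localized. Suppose that either*

(a) *$A\cap(-\infty,L]$ is a finite union of intervals up to a null set, or*

(b) *$\limsup_{\eta\to\infty}u(\xi,\eta)<U_f$ for all $\xi\le L$.*

*Then the right limit wave exists on $(-\infty,L]$.*

*Proof.* By the uniform Lipschitz bound, there is a largest $\xi_1\le L$ such that the limit wave exists on $(-\infty,\xi_1]$. Suppose that $\xi_1<L$. Choose a small $\delta$ and then a small $h$. By (A11), for each $\xi\in[\xi_1,\xi_1+h]$ the function $r(\xi,\cdot)$ eventually stays within $\delta$ of one root of $H$.

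We may arrange that this root is simple for a.e. $\xi$. Only the case $U_1=U_f$ needs an argument, and then (a) holds. Shrink $h$ so that the interval lies, up to a null set, outside $A$ or inside $A$. In the first case the root is $y_0$. In the second, $\liminf r\ge b/2$ a.e., so Fatou's lemma gives $\liminf_\eta u(\xi,\eta)>U_f$ for $\xi>\xi_1$. Since $p>0$ on these characteristics, eventually $4r_\eta=N\le-c<0$. This contradicts the boundedness of $r$.

Write $\operatorname{osc}=\limsup_\eta-\liminf_\eta$ and $W=\operatorname{osc}u+\operatorname{osc}s$. Regard $N$ as a function $N(r,s,u)$. Each level $y$ strictly between $\liminf r$ and $\limsup r$ is crossed in both directions at arbitrarily large $\eta$. Hence

$$\liminf_\eta N(y,s,u)\le0\le\limsup_\eta N(y,s,u),$$

and so $\limsup_\eta|N(y,s,u)|\le CW$. Near a simple root, $|\partial N/\partial r|$ is bounded below. Comparing two levels gives $\operatorname{osc}r\le CW$ a.e., with $C$ now depending on $U_1$.

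By (5) and Fatou's lemma,

$$W(\xi)\le C\int_{\xi_1}^\xi(\operatorname{osc}r+W)\,d\xi'. \tag{A12}$$

Gronwall's inequality gives $W=0$, and $\operatorname{osc}r=0$ a.e., on $[\xi_1,\xi_1+h]$. Then $N=4r_\eta$ converges for a.e. $\xi$, and its limit is $0$ because $r$ is bounded. By (5), $s\to0$ and the limit of $u$ is a wave. This contradicts the choice of $\xi_1$. ∎

### 5.5. *Generic data. Proof of Theorem 2*

Call a localized state *$L$-good* if it satisfies (a) and its right limit wave on $(-\infty,L]$ is a spike train.

**Lemma A6.** *For every $z_0\in\mathcal X$, $L\in\mathbb R$ and $\alpha>0$ there is a regulated, compactly supported state $w$ such that $\|w\|<\alpha$ and $z_0+w$ is $L$-good.*

*Proof.* We may assume $\alpha\le\delta_0/2$. Choose $\xi_0$ with $|z_0|\le\delta_0/2$ for $x\ge-\xi_0$. All localized states within $\alpha$ of $z_0$ are $\xi_0$-good, and their solutions have a common bound in $\xi\le L+1$. In terms of this bound fix a small $\delta\le b/8$, and then $h$ with $Ch\le\delta^3/16$.

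We show that a regulated $\xi_1$-good state in this ball, with $\xi_1\le L$, becomes $(\xi_1+h)$-good after an arbitrarily small, regulated, compactly supported change. Since $h$ is fixed, finitely many such steps prove the lemma.

*The undecided interval.* Put

$$I=[y_1-\delta,\,y_1+\delta]\ \text{ if }y_2-y_1\ge2\delta,\qquad I=[y_1-\delta,\,y_2+\delta]\ \text{ otherwise}.$$

While (A11) holds, a trajectory $r(\xi,\cdot)$ that is once below $I$ stays below it, and then $\xi\notin A$. If it is never below $I$, then $\xi\in A$.

In the first case, a trajectory that is once above $I$ stays above it. It cannot converge to the middle value $p_1(U)-\gamma U$, which lies in the interior of $I$ when $|U-U_1|\le Ch$. In the second case, all trajectories are at most $y_2+\delta/2$ for large $\eta$, uniformly in $\xi$.

*The perturbation.* Take a large time $T$, and consider the segment $t=T$, $\xi_1<\xi<\xi_1+h$. The function $r$ is regulated there. Replace it by a uniformly close function that is affine in $x$, with a large slope $R$, on each of finitely many open intervals. These intervals, the *teeth*, fill the segment except for their endpoints. Add the same increment to $s$ and leave $u$ unchanged.

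This gives a state at time $T$. Solving backward gives an arbitrarily small, regulated, compactly supported change of the data. The solution is unchanged in $\{t\ge T,\ \xi\le\xi_1\}$. So it is still $\xi_1$-good, and (A11) holds for $\eta\ge\eta_T:=2T-\xi_1$. In the second case above, no trajectory is above $I$ for $\eta\ge\eta_T$. If $R$ is large in terms of the common bound, (A2) shows that $r(\cdot,\eta_T)$ is decreasing in $\xi$ on each tooth.

*The order is preserved near $I$.* Let $\xi'<\xi''$ lie in one tooth. Suppose that, at some $\eta\ge\eta_T$, $r$ is within $\delta$ of $I$ on $[\xi',\xi'']$. There $r\ge b/2$ and $|N|\le C\delta$. Put $y=r(\xi',\eta)-r(\xi'',\eta)$ and

$$\hat p(\xi)=r(\xi'',\eta)+s(\xi,\eta)+\gamma u(\xi,\eta).$$

By (5),

$$4y_\eta\ge-C|y|+\int_{\xi'}^{\xi''}\Big[\big(m-\gamma g'(\hat p)\big)r-\tfrac14g'(\hat p)N\Big]d\xi .$$

By (4), the integrand is at least $m_0b/2-C\delta$, which is positive for our small $\delta$. Hence $y\ge0$ persists. The same holds for every pair of points in $[\xi',\xi'']$. Since $r$ is uniformly Lipschitz in $\eta$, a continuity argument gives:

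(M) If, for $\eta\ge\eta_T$, $r(\xi',\cdot)$ is never above $I$ and $r(\xi'',\cdot)$ is never below $I$, then $r(\cdot,\eta)$ is nonincreasing on $[\xi',\xi'']$, with values in $I$, for all $\eta\ge\eta_T$.

*Conclusion.* Let $\xi''\in A$. Either $r(\xi',\cdot)$ rises above $I$, or (M) applies. In both cases $\xi'\in A$. So $A$ meets each tooth in an interval, and Lemma A5 gives a limit wave $U$ on $(-\infty,\xi_1+h]$.

Suppose that $r$ converges to $p_1(U)-\gamma U$ at two points $\xi'<\xi''$ of one tooth. Then (M) applies. It gives $U(\xi')<U(\xi'')$ and $\lim r(\xi',\cdot)\ge\lim r(\xi'',\cdot)$. This is impossible, because $p_1(U)-\gamma U$ is strictly increasing. Hence $U$ is a spike train. ∎

**Lemma A7.** *Let $z$ be $L$-good, with limit wave $U$. Let $z_j$ be uniformly bounded states converging to $z$ a.e., and suppose that $|z|,|z_j|\le\delta_0$ for $x\ge-\xi_0$. Then the corresponding solutions satisfy*

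$$\int_{-\infty}^L\limsup_{\eta\to\infty}|r_j(\xi,\eta)-U'(\xi)|\,d\xi\to0\qquad(j\to\infty).$$

*Proof.* The solutions have a common bound in $\xi\le L$. It suffices to argue along subsequences. By continuous dependence in $L^1$ and (5), we may assume that $r_j(\xi,\cdot)\to r(\xi,\cdot)$ locally uniformly for a.e. $\xi$. Define the joint upper limits

$$V(\xi)=\limsup_{j,\eta\to\infty}|r_j-U'|,\qquad W(\xi)=\limsup_{j,\eta\to\infty}\big(|u_j-U|+|s_j|\big).$$

The function $W$ is Lipschitz, and $V=W=0$ for $\xi\le\xi_0$. Let $\xi_1\le L$ be the largest number such that $W=0$, and $V=0$ a.e., on $(-\infty,\xi_1]$. Suppose that $\xi_1<L$.

Up to a null set, some right neighborhood of $\xi_1$ lies outside the spike set or inside it. In the latter case $U$ is strictly increasing there, so $U(\xi_1)<U_f$. In either case $g'(\Pi)\le-2c<0$ a.e. on $[\xi_1,\xi_1+h]$, for some $c$ and all small $h$. Hence there is $\delta>0$ such that $y=r_j-U'(\xi)$ satisfies

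$$4|y|_\eta\le-c|y|+C\big(|u_j-U|+|s_j|\big)\quad\text{whenever }|y|\le\delta .$$

For large $j$ and $\eta$ the last term is at most $Ch$, and we take $Ch<c\delta$. For a.e. $\xi$ we can pick a large $\eta$ at which $|y|<\delta$ for all large $j$. The inequality then keeps $|y|<\delta$ and yields $V\le CW$.

As in (A12), $W(\xi)\le C\int_{\xi_1}^\xi(V+W)$. So $W=0$, and $V=0$ a.e., on $[\xi_1,\xi_1+h]$, a contradiction. Thus $\xi_1=L$, and dominated convergence finishes the proof. ∎

*Proof of Theorem 2.* For positive integers $L,k$, let $E_{L,k}\subset\mathcal X$ consist of the data for which some spike train $U$ on $(-\infty,L]$ satisfies

$$\int_{-\infty}^L\limsup_{\eta\to\infty}|r-U'|\,d\xi<1/k .$$

The interior of $E_{L,k}$ is dense. To see this, take $z_0+w$ from Lemma A6 and let $w_j$ be mollifications of $w$. Then $z_0+w_j\in\mathcal X$ and $\|w_j\|<\alpha$. If no $z_0+w_j$ were an interior point, we could choose $z_j\in\mathcal X\setminus E_{L,k}$ within $1/j$ of it. These states converge a.e. to $z_0+w$, which contradicts Lemma A7.

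Let $\mathcal G$ be the intersection of all these interiors and of their mirror images. By Baire's theorem it is a dense $G_\delta$ set. For data in $\mathcal G$ we have $\operatorname{osc}r=0$ a.e. Inequality (A12), started at $\xi_0$, and the end of the proof of Lemma A5 then give a right limit wave $U$. On each $(-\infty,L]$, $U'$ is an $L^1$ limit of derivatives of spike trains. Hence $g'(U'+\gamma U)\le0$ a.e. The left limit wave is treated by reflection.

Finally, the state of a single spike is $L$-good for every $L$. If each of its mollifications could be approximated by data in $\mathcal G$ with zero right limit wave, Lemma A7 would again be contradicted. This proves the last assertion. ∎

### 5.6. *End of proofs. Resolution and collisions*

Given waves $U^\pm$, let $v$ be the remainder (7), and put

$$\rho=v_\xi,\qquad \sigma=v_\eta,\qquad \pi=\rho+\sigma+\gamma v=p-\Pi^+-\Pi^- .$$

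Then $\mathcal Lv=F:=n(p)-n(\Pi^+)-n(\Pi^-)$. For $|\pi|\le1$,

$$|F|\le C|\Pi^+\Pi^-|+C\big(|\Pi^+|+|\Pi^-|+|\pi|\big)|\pi|. \tag{A13}$$

**Lemma A8.** *There is $\delta_1\in(0,\delta_0]$ with the following property. Let a bounded solution have limit waves $U^\pm$. Suppose that $|z|\le\delta_1$ whenever $t\ge T$, $|\xi|>L$ and $|\eta|>L$. Then the solution resolves into $U^\pm$, and $\Pi^\pm=p_0(U^\pm)$ outside $[-L,L]$.*

*Proof.* Outside $[-L,L]$ we have $|\Pi^\pm|\le C\delta_1<b$ a.e. So $\Pi^\pm=p_0(U^\pm)$ there, and we use this formula at every such point. Thus $(U^\pm)'\le-\gamma U^\pm$ beyond $L$, and $U^\pm,\Pi^\pm\to0$ at $+\infty$. Since $\xi+\eta=2t$, the product $\Pi^+(\xi)\Pi^-(\eta)$ tends to zero uniformly as $t\to\infty$.

Let $Y$ be the upper limit, as $t\to\infty$, of the supremum of $|v|+|\rho|+|\sigma|$ outside the strips $|\xi|\le L$ and $|\eta|\le L$. By (A13), $|F|\le C\delta_1Y+o(1)$ outside the strips.

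Inside the first strip, $F$ is bounded and tends to $0$ as $\eta\to\infty$ for a.e. $\xi$. So its $L^1$ norm across the strip tends to zero, both at fixed $t$ and at fixed $\eta$. The mirror statement holds in the second strip.

Apply Lemma A2 at a point outside the strips. Each backward characteristic meets at most one strip, and crosses it transversally. The crossing contributes $o(1)$ uniformly: either it occurs after time $t/2$, or it is damped by $e^{-\lambda t/2}$. The strips also contribute $o(1)$ to $B(t)$. Hence $Y\le C\delta_1Y$, and $Y=0$ for small $\delta_1$.

Inside the strips, convergence in $L^2$ follows by dominated convergence. ∎

*Proof of Theorem 3.* Take $\delta_1$ uniform for $0<\nu\le1/4$, and apply Lemma A4 with $5\delta\le\min\{\delta_1,1/8\}$. The resulting restriction on $\nu$ defines $\kappa_1$.

The solution is bounded, and it is localized at time $T$. So there is $L$ such that, at that time, $|r|\le\delta$ for $|\xi|>L$ and $|s|\le\delta$ for $|\eta|>L$. For $|y|\le1/8$ we have $yg(y)\le-y^2/4$. By Lemma A4, $|r|\le5\delta$ for all $t\ge T$ on the characteristics $|\xi|>L$, and likewise for $s$. Hence $|z|\le\delta_1$ outside the two strips for $t\ge T$.

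Statement (ii) now follows from Lemma A8 and Theorem 2.

For (i), note that $\min\{|\xi|,|\eta|\}=\big||x|-t\big|$. Put

$$\tau=\min\Big\{t-T,\ \tfrac12\big(\big||x|-t\big|-L-1\big)\Big\}.$$

If $\tau>0$, the triangle of height $\tau$ with apex $(x,t)$ has its base outside the strips, and Corollary A1 applies. If $\tau\le0$, use the boundedness of the solution. ∎

*Proof of Theorem 4.* Put $\theta=c_1\Lambda$. By (6), $(U^\pm)'\le-\gamma U^\pm+2\cdot\mathbf 1_{A_\pm}$. Therefore

$$\sup U^\pm+\int U^\pm\le C\theta,\qquad |\Pi^\pm|\le C(U^\pm+\mathbf 1_{A_\pm}).$$

We introduce two suprema, both taken up to time $t$:

- $Y(t)$ is the supremum of $|v|$, of $|\rho|$ for $\xi\notin A_+$, and of $|\sigma|$ for $\eta\notin A_-$;
- $Z(t)$ is the supremum of $|\rho|$ for $\xi\in A_+$ and of $|\sigma|$ for $\eta\in A_-$.

They are continuous in $t$ and initially at most $\theta^2$. Suppose that $Y\le\theta$ and $Z\le M\theta$ up to some time. The constant $M\ge1$ is chosen below, and $c_1$ will be small in terms of $M$. By (A13),

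$$|F|\le C\,\mathbf 1_{A_+}(\xi)\mathbf 1_{A_-}(\eta)+CM\theta\big(\mathbf 1_{A_+}(\xi)+\mathbf 1_{A_-}(\eta)\big)+CM^2\theta^2 .$$

The first term is supported on a set of area at most $\theta^2$. A characteristic $\xi\notin A_+$ misses that set and spends time at most $\theta$ in $\{\eta\in A_-\}$. The same holds with the roles exchanged. Lemma A2 therefore gives

$$Y\le CM^2\theta^2. \tag{A14}$$

On a characteristic $\xi\in A_+$,

$$4\rho_\eta=g(\Pi^++\rho)-g(\Pi^+)+O\big(U^-+\mathbf 1_{A_-}+Y\big).$$

Since $|\rho|\le Mc_1\Lambda$, we have $g'\le-\Lambda/2$ between $\Pi^+$ and $\Pi^++\rho$. Integrating, and treating $\sigma$ in the same way, we get

$$Z\le C_2\theta+CY/\Lambda\le(C_2+CM^2c_1)\,\theta,$$

where $C_2\ge1$ does not depend on $M$. Take $M=4C_2$ and then $c_1$ small. This gives $Y\le\theta/2$ and $Z\le M\theta/2$. So these bounds and (A14) hold for all time.

It remains to identify the limit. Since $g''$ is bounded on $[p_f,2]$, we have $g(p_f)-g(p)\ge g'(p)^2/C$ there. Also $U^+$ does not increase off $A_+$. Hence $U_f-\sup U^+\ge\Lambda^2/C$. By (A14), for small $c_1$,

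$$\limsup_{\eta\to\infty}u(\xi,\eta)\le\sup U^++CM^2c_1^2\Lambda^2<U_f .$$

Lemma A5(b) gives a right limit wave $\tilde U$, whose potential $\tilde\Pi$ is within $CM\theta$ of $\Pi^+$ a.e. On $A_+$ this forces $\tilde\Pi>0$ and $g'(\tilde\Pi)<0$, so $\tilde\Pi=p_2(\tilde U)$. Off $A_+$ it forces $\tilde\Pi<b$, so $\tilde\Pi=p_0(\tilde U)$.

Thus $\tilde U$ and $U^+$ solve the same equation (6), and both vanish near $-\infty$. They stay in a compact part of $[0,U_f)$, where the right side of (6) is Lipschitz in $U$. Hence $\tilde U=U^+$. In the same way, the left limit wave is $U^-$.

Finally, the solution is bounded, and $|z|\le C\theta\le\delta_1$ outside two strips containing $A_\pm$. Lemma A8 completes the proof. ∎
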